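# Sub-Optimality Approximation Schemes for Bounded-Width Reservation Problems with Overbooking and Cancellations

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret algorithm for online stochastic reservations must estimate, for each bin, the best profit attainable when the current request is forced into that bin. Van Hentenryck, Bent, Mercier, and Vergados gave a constant-factor approximation of these values for multi-knapsack problems with hard, static capacities. This paper obtains the ratio $1-\varepsilon$ in a model with both overbooking and cancellations, for every forced allocation whose own penalty does not exceed its reward. For fixed $\varepsilon$, the running time is polynomial whenever the *width* $d$ of the instance is bounded. The width is 1 without cancellations, so multi-knapsack with linear overbooking penalties has a polynomial-time approximation scheme. With cancellations and hard capacities, the exponent of the running time is $O((d/\varepsilon)\log(1/\varepsilon))$. Under Gap-ETH, for $d\ge4$ and small $\varepsilon$, an exponent $\Omega(d/\varepsilon)$ is necessary even when an optimal unforced solution is supplied. For hard capacities and unbounded width, the problem is APX-hard, but it has an approximation scheme if capacities may be exceeded by a factor $1+\varepsilon$.

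## 1 Introduction

An online reservation system must assign each incoming request to a resource, or reject it, before later requests are known [2]. The regret algorithm of Van Hentenryck, Bent, Mercier, and Vergados [17] samples future scenarios, solves each one, and estimates how much profit each alternative decision would lose. The procedure producing these estimates is called a sub-optimality approximation.

The main theorem of [17] (Theorem 3 there, with its companions, Theorems 4 and 5) is a constant-factor sub-optimality approximation for the multi-knapsack problem. That paper studies two further models. With *overbooking*, capacities may be exceeded at a linear penalty. With *cancellations*, the capacity of each bin grows over time. An extension of the theorem to overbooking is asserted without proof, and no guarantee is given for cancellations.

For hard, static capacities, the ratio $1-\varepsilon$ already follows from the approximation scheme of Chekuri and Khanna [3]. Jansen [12] achieves it in time $2^{O(\varepsilon^{-1}\log^4(1/\varepsilon))}+\mathrm{poly}(n)$, which is faster than the algorithm below on that special case. These schemes do not cover the other two models. With overbooking, the profit may be a small difference between large rewards and large penalties. With cancellations, the bins are no longer ordered by capacity. Gao, Birge, and Gupta [9] give fully polynomial schemes that handle both features for a single bin. For many bins, the best guarantee we know is $1-1/e-\varepsilon$, obtained by rounding a configuration linear program on top of a single-bin scheme [7, 13].

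This paper raises the ratio to $1-\varepsilon$ for all instances of bounded width and determines how far this can go. The width $d$ is at most the number of time periods and at most the number of request types. With hard capacities, it is also at most the number of distinct sizes, whatever the rewards. The results are as follows.

- For fixed $d$ and $\varepsilon$, all forced values can be approximated within $1-\varepsilon$ in polynomial time, without an exact optimizer (Theorem 1). The one exception is an allocation whose own penalty exceeds its reward. Such an allocation is worse than rejection, and it receives an additive guarantee. To our knowledge, this is the first approximation scheme for multi-knapsack with overbooking.
- With hard capacities and any width, there is a polynomial-time scheme that exceeds capacities by a factor of at most $1+\varepsilon$ (Theorem 2).
- Given an optimal solution that accepts the current request, the request can be moved to any bin in which it fits at the cost of one request (Theorem 3). Even for plain multi-knapsack, no polynomial algorithm working from scratch is this accurate unless P = NP.
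- With cancellations and hard capacities, the problem is APX-hard. Under Gap-ETH, the exponent in Theorem 1 for this case is optimal up to a factor $O(\log(1/\varepsilon))$, for $d\ge4$ and small $\varepsilon$ (Theorem 4).

The algorithms use three classical tools: the profit enumeration of [3], linear grouping [6], and shifting [10]. The two main additions are a reformulation of overbooking that removes the penalty term, and a dynamic program whose rounding error does not grow with the number of bins.

Section 2 defines the problems. Section 3 shows how to pack a given collection of requests, and Section 4 shows how to choose the collection and proves the main theorem. Section 5 treats unbounded width, and Section 6 proves the lower bounds.

## 2 Reservation Problems

### 2.1 The Offline Problem

An instance $I$, of encoding length $|I|$, has $m$ bins, $n$ requests, and periods $0,\dots,M$. Request $r$ has a size $c_r>0$, a reward $w_r>0$, and an arrival period $t_r$. Its *type* is $(c_r,w_r)$. Bin $b$ has capacities $0\le C_b(0)\le\dots\le C_b(M)$, net of past decisions. All data are rational. The *overflow* of a set $S$ in bin $b$ is

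$$y_b(S)=\max_t\Big(\sum_{r\in S:\,t_r\le t}c_r-C_b(t)\Big)^+ .$$

An assignment $\sigma$ sends each request to a bin or to the rejection symbol $\bot$. If bin $b$ receives $S_b$, the profit is

$$\mathcal W(\sigma)=\sum_b\big(w(S_b)-\alpha\,y_b(S_b)\big),$$

where $\alpha\in(0,\infty]$ is the penalty rate. The value $\alpha=\infty$ forbids overflow. We write OPT for the maximum profit. The three models of [17] are plain multi-knapsack ($M=0$, $\alpha=\infty$), overbooking ($M=0$, $\alpha<\infty$), and the multi-period problem ($\alpha=\infty$).

**Width.** Let $\lambda_r=(c_r-w_r/\alpha)^+$, so that $\lambda_r=c_r$ when $\alpha=\infty$. Request $r$ is *easier* than $r'$ if $\lambda_r\le\lambda_{r'}$ and $t_r\ge t_{r'}$. A *chain* is a set of pairwise comparable requests.

**Definition 1.** The *width* $d$ of an instance is the least number of chains that partition its requests.

An optimal partition can be found by bipartite matching. Requests with a common period form a chain, and so do requests with a common $\lambda_r$. This gives the bounds on $d$ stated in the introduction.

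### 2.2 The Sub-Optimality Problem

Let $i$ be the current request, so $t_i=0$. For a bin $b$, or for $b=\bot$, let $V_b$ be the largest profit of an assignment with $\sigma(i)=b$. The regret of this decision is $\mathrm{OPT}-V_b$. The profit of placing $i$ alone is

$$\kappa_b=w_i-\alpha\,(c_i-C_b(0))^+,\qquad \kappa_\bot=0 .$$

With the convention $\infty\cdot0=0$, call $b$ *admissible* if $\kappa_b>-\infty$. The task is to find, for every admissible $b$, an assignment with $\sigma(i)=b$ and profit close to $V_b$.

### 2.3 Overbooking as Partial Credit

When approximating OPT, we may assume that $w_r\le\alpha c_r$ for every $r$. To see this, cap each reward at $\alpha c_r$, which leaves $\lambda_r$ unchanged, and let $E$ be the total amount removed. The original profit of an assignment is at most its capped profit plus $E$. Conversely, adding all rejected requests with $w_r>\alpha c_r$ to any bin does not decrease the capped profit, and it collects all of $E$. Hence an approximation for the capped instance gives one with the same ratio for the original.

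The penalty can now be removed by letting a request give up reward in exchange for space.

**Definition 2.** An *item* is a pair $(r,u)$ with $0<u\le w_r$. It has value $u$, size $\lambda_r+u/\alpha$, and period $t_r$. An *inventory* is a set of items with distinct requests. It is *packable* if its items can be placed in the bins with no overflow.

**Lemma 1.** *A packing of an inventory yields an assignment whose profit is at least the value of the inventory. Some packable inventory has value OPT.*

*Proof.* Both claims are clear for $\alpha=\infty$, so let $\alpha<\infty$. The size of request $r$ exceeds that of item $(r,u)$ by $(w_r-u)/\alpha$. Restoring the true sizes in a bin therefore incurs a penalty of at most $\sum(w_r-u)$, which proves the first claim.

For the second, consider a bin of an optimal assignment, with contents $S$ and overflow $y\le c(S)$. Scan $S$ in order of arrival, choosing each $\delta_r\in[0,c_r]$ as large as possible subject to $\sum\delta_r\le y$. Reducing each size by $\delta_r$ lowers the load in each period either by $y$ or to zero, so no overflow remains. Keep the item $(r,w_r-\alpha\delta_r)$ whenever its value is positive. Its size is $c_r-\delta_r$, and the kept items have total value at least $w(S)-\alpha y$. ∎

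One item is *easier* than another if it is no larger and arrives no earlier. A packing stays valid when an item is deleted or replaced by an easier one. In particular, we may lower the value of an item, or move it to an easier request whose reward is at least that value.

## 3 Packing an Inventory

In the algorithms, $1/\varepsilon$ is assumed to be an integer that is at least 2. We repeatedly use the fact that at most $\binom{kT+T}{T}\le(3k+3)^T$ vectors in $\mathbb N^T$ have coordinate sum at most $kT$.

### 3.1 Enumerating Counts

The first lemma is a form of the enumeration in [3].

**Lemma 2.** *Given $\theta\in\mathbb Q_{>0}^T$ and $n\ge1$, one can list $(1/\varepsilon)^{O(T)}\log(2n)$ vectors of $\mathbb N^T$, each in polynomial time, with the following property. For every $a\in\mathbb N^T$ with coordinate sum at most $n$, the list contains some $a'\le a$ with $\theta\cdot a'\ge(1-\varepsilon)\,\theta\cdot a$.*

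*Proof.* Put $0$ in the list and let $a\ne0$. If $\theta^*$ is the largest weight on the support of $a$, then $\theta^*\le\theta\cdot a\le n\theta^*$. So $\zeta\le\theta\cdot a<2\zeta$ for some $\zeta=2^k\theta^*$ with integer $0\le k\le\log_2n$. Define

$$q=\varepsilon\zeta/T,\qquad j_\tau=\lfloor\theta_\tau a_\tau/q\rfloor,\qquad a'_\tau=\lceil j_\tau q/\theta_\tau\rceil .$$

Then $a'\le a$ and $\theta\cdot a'\ge\theta\cdot a-Tq\ge(1-\varepsilon)\theta\cdot a$. The vector $a'$ is determined by $\zeta$ and $j$, and $\sum j_\tau\le2T/\varepsilon$. It suffices to enumerate these choices. ∎

### 3.2 The Dynamic Program

Let $A_1,\dots,A_m\subset\mathbb Q_{\ge0}^T$ be finite sets. A *selection* picks one vector from each set. Fix weights $p_\tau>0$, and write $P=\sum p_\tau$ and $\|v\|^2=\sum p_\tau v_\tau^2$.

We want a short list of selections that approximates every sum lying in the unit cube. The usual trimming of a dynamic program [11] uses a grid of mesh about $\varepsilon/m$, and hence $(m/\varepsilon)^T$ cells. This is too many, because $T$ will be logarithmic in $n$.

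The algorithm in Figure 1 uses the mesh $\gamma=\varepsilon^2$. A *rounding* of a vector replaces each coordinate by the nearest multiple of $\gamma$ below it or above it. Cells are indexed by sums of roundings, and each cell stores the exact partial sum closest to its index. The analysis is a second-moment argument in the spirit of Maurey's sampling lemma.

```
CLOSEST-SUMS(A_1, ..., A_m)
1  X_0(0) ← 0; all other cells are empty
2  for b ← 1..m do
3     for each nonempty X_{b-1}(z), a ∈ A_b, and rounding ā of a do
4        if z + ā has coordinate sum at most 2T then
5           offer X_{b-1}(z) + a to cell z + ā
6     for each cell z that received an offer do
7        X_b(z) ← an offer x minimizing ‖x − z‖ (ties by a fixed rule)
8  return the selections that produced the entries of X_m
```
*Figure 1: Approximating the Sums of All Selections.*

**Lemma 3.** *CLOSEST-SUMS runs in time $(1/\varepsilon)^{O(T)}$ times a polynomial in its input length. For every selection whose sum $y$ lies in $[0,1]^T$, it returns a selection whose sum $x$ satisfies $\sum_\tau p_\tau|x_\tau-y_\tau|\le3\varepsilon P$.*

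*Proof.* Each table has at most $(6/\gamma+3)^T$ cells, and each vector has at most $2^T$ roundings. This gives the running time.

For the analysis, omit the test in line 4. Offers move only to coordinatewise larger or equal indices, so the cells with coordinate sum at most $2T$ are unaffected.

Let $y=a_1+\dots+a_m$. Choose independent random roundings $\bar a_b$ with $\mathbf E\bar a_b=a_b$. If $f$ is the fractional part of $a_{b,\tau}/\gamma$, then

$$\operatorname{Var}(\bar a_{b,\tau})=\gamma^2f(1-f)\le\gamma a_{b,\tau}.$$

Put $Z_b=\bar a_1+\dots+\bar a_b$. By induction, $X_b(Z_b)$ is nonempty, since it is offered $X_{b-1}(Z_{b-1})+a_b$. By line 7, the error $F_b=X_b(Z_b)-Z_b$ satisfies

$$\|F_b\|\le\|F_{b-1}+a_b-\bar a_b\|.$$

The tables are deterministic, so $F_{b-1}$ is independent of the mean-zero vector $a_b-\bar a_b$. Hence

$$\mathbf E\|F_b\|^2\le\mathbf E\|F_{b-1}\|^2+\gamma\sum_\tau p_\tau a_{b,\tau}.$$

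Summing over $b$ gives $\mathbf E\|F_m\|^2\le\gamma P$. We also have $\mathbf E\|Z_m-y\|^2\le\gamma P$ and $\mathbf E\sum_\tau Z_{m,\tau}\le T$.

A nonnegative random variable exceeds twice a positive upper bound on its mean with probability less than $1/2$. So some outcome satisfies both

$$\|F_m\|^2+\|Z_m-y\|^2\le4\gamma P\qquad\text{and}\qquad\sum_\tau Z_{m,\tau}\le2T .$$

For this outcome, the algorithm computes $x=X_m(Z_m)$, and $\|x-y\|^2\le8\gamma P$. By the Cauchy–Schwarz inequality, $\sum p_\tau|x_\tau-y_\tau|\le\sqrt{8\gamma}\,P\le3\varepsilon P$. ∎

### 3.3 The Packing Algorithm

A *class* is a set of pairwise comparable items whose values differ by a factor of at most 2.

**Proposition 1.** *Given an inventory of value $U$ partitioned into $J$ classes, one can pack a subset of it in time $(1/\varepsilon)^{O(J/\varepsilon)}\mathrm{poly}(|I|)$. If the inventory is packable, the subset has value at least $(1-10\varepsilon)U$.*

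*Proof.* First apply linear grouping. Consider a class of $N$ items and let $s=\lfloor\varepsilon N\rfloor$. If $s=0$, each item forms its own group. Otherwise, sort the class from hardest to easiest, cut it into groups of $s$ items (the last may be smaller), and discard the first group. The discarded value is at most $2\varepsilon U$ in total, and $T\le2J/\varepsilon$ groups remain.

Represent each remaining item by a copy of the hardest item in its group. If the inventory is packable, so are these copies: when $s>0$, the copies for a group can take the places of the preceding group.

Let group $\tau$ have $n_\tau$ items, let $\theta_\tau$ be the largest value in its class, and set $p_\tau=n_\tau\theta_\tau$. Then $P\le2U$. Compute the list of Lemma 2 for $\theta$. For each listed vector $a$ such that bin $b$ can simultaneously hold $a_\tau$ copies for every group $\tau$, put $(a_\tau/n_\tau)_\tau$ in $A_b$. Run CLOSEST-SUMS.

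A returned selection with sum $x$ provides $x_\tau n_\tau$ places for group $\tau$. Fill as many of them as possible with actual items of the group. This is always a valid packing, and we output the best one.

If the inventory is packable, take a packing of all copies and apply Lemma 2 to the count vector of each bin. This gives a selection whose sum $y\in[0,1]^T$ satisfies $\sum p_\tau(1-y_\tau)\le\varepsilon P$. For the selection supplied by Lemma 3, the value left unpacked in the remaining groups is at most

$$\sum_\tau p_\tau(1-x_\tau)^+\le4\varepsilon P\le8\varepsilon U .\qquad∎$$

## 4 The Sub-Optimality Approximation Scheme

It remains to list inventories so that one of them is packable and nearly optimal. We then run Proposition 1 on each and keep the best result.

Fix a partition of the requests into $d$ chains. Let $\mu$ be the largest value of an item that fits alone in some bin, found by examining all request–bin pairs. If no item fits, then OPT is 0. Otherwise $0<\mu\le\mathrm{OPT}$.

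Define *levels* $\theta_k=\mu(1+\varepsilon)^{-k}$ for $0\le k\le\ell$, where $\ell=O(\varepsilon^{-1}\log(n/\varepsilon))$ is the first index with $\theta_\ell\le\varepsilon\mu/n$. In an optimal packable inventory, delete the items of value below $\theta_\ell$ and round the other values down to levels. The resulting *reference inventory* is packable and has value at least $(1-2\varepsilon)\mathrm{OPT}$.

### 4.1 Hard Capacities

Let $\alpha=\infty$. Discard the requests that fit in no bin or have reward below $\theta_\ell$. The size of an item does not depend on its value, so each remaining request can be given the largest level not exceeding its reward, in the reference inventory as well.

A *bucket* consists of the items with a given chain and level. The items with a given chain and a given $\lfloor\log_2(\mu/u)\rfloor$ form a class. Let $Q$ and $J$ count the nonempty buckets and classes. Then

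$$Q\le d(\ell+1),\qquad J\le Q,\qquad J=O(d\log(n/\varepsilon)).$$

**Proposition 2.** *For $\alpha=\infty$, an assignment of profit $(1-O(\varepsilon))\mathrm{OPT}$ can be found in time $(1/\varepsilon)^{O(Q+J/\varepsilon)}\mathrm{poly}(|I|)$.*

*Proof.* Apply Lemma 2 with one coordinate per bucket, weighted by its level. For each listed vector that does not exceed the bucket cardinalities, take the prescribed number of easiest items from each bucket. Consider the listed vector that approximates the counts of the reference inventory. Its inventory arises from the reference inventory by deletions and replacements with easier items. It is therefore packable, and its value is at least $(1-3\varepsilon)\mathrm{OPT}$. Proposition 1 completes the proof. ∎

### 4.2 Overbooking

For finite $\alpha$, an item may have a value far below the reward of its request, so many levels compete for the same requests. We resolve this by reserving a pool of requests for each level. The pools are large enough to make conflicts rare, yet small enough to be rounded cheaply.

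**Proposition 3.** *For $\alpha<\infty$, an assignment of profit $(1-O(\varepsilon))\mathrm{OPT}$ can be found in time $(n/\varepsilon)^{O(d\varepsilon^{-4}\log^2(1/\varepsilon))}\mathrm{poly}(|I|)$.*

*Proof.* Put $Q=d(\ell+1)$. We transform the reference inventory, keeping it packable, into one that can be enumerated.

*Step 1: counts.* Use Lemma 2 to guess a number $a_{j,k}$ of items for each chain $j$ and level $k$. For the right guess, we can delete items from the reference inventory so that it has exactly these counts. Its value $U$ is then at least $(1-3\varepsilon)\mathrm{OPT}$.

*Step 2: pools.* In each chain $j$, build disjoint pools for $k=0,\dots,\ell$ in turn. The candidates for pool $\Pi_{j,k}$ are the requests of the chain with $w_r\ge\theta_k$ that lie in no earlier pool. The pool takes the $a_{j,k}/\varepsilon$ easiest candidates, or all of them if there are fewer. The pools depend only on the guess, and

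$$\sum_{j,k}|\Pi_{j,k}|\,\theta_k\le U/\varepsilon. \tag{1}$$

Call an item $(r,\theta_k)$ of chain $j$ *misplaced* if $r\notin\Pi_{j,0}\cup\dots\cup\Pi_{j,k}$. Such an $r$ was a candidate for $\Pi_{j,k}$ and was not taken. So that pool has exactly $a_{j,k}/\varepsilon$ members, all easier than $r$.

For every $(j,k)$, move the misplaced items of that chain and level, of which there are at most $a_{j,k}$, to a uniformly random subset of $\Pi_{j,k}$ of the same cardinality. Delete any item that was not misplaced and whose request is chosen. The result is a packable inventory. Each item is deleted with probability at most $\varepsilon$, so some outcome loses at most $\varepsilon U$. Every item now uses a request of some pool $\Pi_{j,k}$ and has value at most the level $\theta_k$ of that pool.

*Step 3: few levels per pool.* In each pool $\Pi_{j,k}$, delete the items of value below $\varepsilon^2\theta_k$. By (1), this loses at most $\varepsilon U$. Only $O(\varepsilon^{-1}\log(1/\varepsilon))$ levels remain possible in each pool.

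*Step 4: few groups per pool.* Let $s=\lfloor\varepsilon^2|\Pi_{j,k}|\rfloor$. If $s=0$, each request of the pool forms its own group. Otherwise, sort the pool from easiest to hardest and cut it into groups of $s$ requests, the last possibly smaller. Delete the items in the first group, and move the items of every other group to the preceding one. By (1), the total loss is at most $\varepsilon U$.

The moved items may be attached to *any* distinct requests of their new group, because all those requests are easier and have reward at least $\theta_k$. Packability is thus guaranteed by the number of items of each level in each group. Each pool has $O(\varepsilon^{-2})$ groups.

*Step 5: enumeration.* Apply Lemma 2 to these counts, with levels as weights. The dimension is $O(Q\varepsilon^{-3}\log(1/\varepsilon))$. For each listed vector that respects the group cardinalities, attach the prescribed values to distinct requests of each group. One resulting inventory is packable and has value at least $(1-4\varepsilon)U\ge(1-7\varepsilon)\mathrm{OPT}$.

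In every listed inventory, the items with a given chain and level form a class. Apply Proposition 1 with $J\le Q$, and then Lemma 1. The total time is $(1/\varepsilon)^{O(Q\varepsilon^{-3}\log(1/\varepsilon))}\mathrm{poly}(|I|)$, which is the stated bound. ∎

### 4.3 The Main Theorem

**Theorem 1.** *Given an instance of width $d$ and $\varepsilon\in(0,1/2]$, a deterministic algorithm computes, for every admissible $b$, an assignment $\sigma_b$ with $\sigma_b(i)=b$ and*

$$V_b-\mathcal W(\sigma_b)\le\varepsilon\,(V_b-\kappa_b)\le\varepsilon\,\mathrm{OPT}.$$

*In particular, $\mathcal W(\sigma_b)\ge(1-\varepsilon)V_b$ whenever $\kappa_b\ge0$, which always holds for $\alpha=\infty$. If $\kappa_b<0$, then $V_b<V_\bot$. Up to a factor $\mathrm{poly}(|I|)$, the running time is*

- *$(n/\varepsilon)^{O(d\varepsilon^{-4}\log^2(1/\varepsilon))}$ if $\alpha<\infty$;*
- *$(n/\varepsilon)^{O((d/\varepsilon)\log(1/\varepsilon))}$ if $\alpha=\infty$;*
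- *$(1/\varepsilon)^{O(K/\varepsilon)}$ if $\alpha=\infty$ and there are $K$ request types.*

*Proof.* Let $I_\bot$ be the instance without $i$. For an admissible bin $b$, obtain $I_b$ from $I_\bot$ by lowering every capacity of $b$ by $\min\{c_i,C_b(0)\}$. These instances have width at most $d$.

The overflow of $S\cup\{i\}$ in bin $b$ of $I$ equals $(c_i-C_b(0))^+$ plus the overflow of $S$ in bin $b$ of $I_b$. This is immediate if $c_i\le C_b(0)$. Otherwise the reduced capacity in period 0 is zero, so the maximum defining the overflow of $S$ is nonnegative before its positive part is taken, and the identity again follows.

Hence $V_b=\kappa_b+\mathrm{OPT}(I_b)$. Since capacities only decrease, $0\le\mathrm{OPT}(I_b)\le V_\bot\le\mathrm{OPT}$. Apply Proposition 2 or 3 to each $I_b$, with $\varepsilon$ divided by a suitable constant, and assign $i$ to $b$. This proves the guarantees and the first two time bounds. For the third, use the types as chains, so that $J\le Q\le K$. ∎

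Only $1+2/\varepsilon$ runs are needed, however many bins there are. First solve $I_\bot$ with accuracy $\varepsilon/2$ and empty any bin of negative profit. If an admissible bin $b$ contributes at most an $\varepsilon/2$ fraction of the total, replace its contents by $i$. The profit is at least

$$\kappa_b+(1-\varepsilon/2)^2V_\bot\ge\kappa_b+(1-\varepsilon)\,\mathrm{OPT}(I_b).$$

At most $2/\varepsilon$ bins remain to be solved separately.

## 5 Instances of Arbitrary Width

Section 6 shows that the width cannot be removed from Theorem 1 unless P = NP. This section gives two guarantees that do not depend on it.

### 5.1 Exceeding the Capacities Slightly

Requests of very different densities $w_r/c_r$ can be scheduled separately and merged afterwards. Within a bounded range of densities, there are few buckets.

**Theorem 2.** *Let $\alpha=\infty$ and $\varepsilon\in(0,1/2]$. In time $(n/\varepsilon)^{O(\varepsilon^{-3}\log^2(1/\varepsilon))}\mathrm{poly}(|I|)$, one can compute for every admissible $b$ an assignment with $\sigma(i)=b$ and reward at least $(1-\varepsilon)V_b$, in which every load is at most $1+\varepsilon$ times the corresponding capacity.*

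*Proof.* By the proof of Theorem 1, it suffices to obtain this guarantee for the optimum of an instance with no forced request.

*Splitting.* Round sizes down to powers of $1+\varepsilon$, which does not decrease the optimum. Sizes and densities below refer to the rounded instance. Give request $r$ the index $\lfloor\log_{1/\varepsilon^2}(w_r/c_r)\rfloor$. Delete the requests whose index has a chosen residue modulo $1/\varepsilon$. We try all residues, and one of them loses at most an $\varepsilon$ fraction of the optimum.

The maximal runs of undeleted indices form *bands*. Number the nonempty bands by decreasing density. Densities within a band differ by a factor of at most $\varepsilon^{-2/\varepsilon}$. Densities in bands $f<g$ differ by a factor of at least $\varepsilon^{-2(g-f)}$.

Solve each band by Proposition 2, using the full capacities and one chain per size. The rewards belonging to one level, or to one value of $\lfloor\log_2(\mu/u)\rfloor$, differ by a factor of at most 3. Within a band, such requests have only $O(\varepsilon^{-2}\log(1/\varepsilon))$ distinct sizes. Therefore

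$$Q+J/\varepsilon=O\big(\varepsilon^{-3}\log(1/\varepsilon)\log(n/\varepsilon)\big),$$

which gives the running time. An optimal solution restricts to a feasible solution of each band, so the band solutions have total reward at least $(1-O(\varepsilon))\mathrm{OPT}$.

*Merging.* Fix a bin with capacities $C(t)$. Let $Y_g$ be the set it receives from band $g$, and put $s_g=\sum_{f<g}c(Y_f)$. From $Y_g$, sorted by arrival, delete the longest prefix of total size at most $s_g/\varepsilon$.

For a period $t$, let $g$ be the last band with a surviving request that has arrived by $t$, if there is one. The original load of $Y_g$ in period $t$ exceeds $s_g/\varepsilon$ and is at most $C(t)$. So the merged load is at most $s_g+C(t)\le(1+\varepsilon)C(t)$. With the true sizes, it is at most $(1+\varepsilon)^2C(t)$.

By the separation of densities, the reward deleted from the bin is at most

$$\frac1\varepsilon\sum_g\sum_{f<g}\varepsilon^{2(g-f)}w(Y_f)\le2\varepsilon\sum_fw(Y_f).$$

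Dividing $\varepsilon$ by a constant completes the proof. ∎

### 5.2 Moving an Accepted Request

This subsection returns to the setting of Theorem 3 of [17], where an optimal assignment $\sigma^*$ is known and accepts $i$. The proof in [17] isolates a single displaced request. Choosing that request by arrival order gives an additive bound in all three models. Let $w_{\max}$ be the largest reward.

**Theorem 3.** *Suppose an optimal assignment $\sigma^*$ accepting $i$ is given, and $c_i\le C_b(0)$. For any $\alpha$ and any width, one scan of bin $b$ in arrival order yields an assignment with $\sigma(i)=b$ and profit at least $V_b-w_{\max}$, changing at most two bins. Unless P = NP, no polynomial algorithm always achieves an error below $w_{\max}$, even for plain multi-knapsack with unit rewards and unary sizes.*

*Proof.* Assume $a=\sigma^*(i)\ne b$. Let $S$ be the longest prefix of bin $b$ with $c(S)\le c_i$, and let $e$ be the next request, if any. Move $S$ to $a$, move $i$ to $b$, and reject $e$.

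No load of $a$ increases, since $i$ was present from period 0. From period $t_e$ onward, the load of $b$ decreases, since $c(S)+c_e>c_i$. Before $t_e$, or always if $e$ does not exist, bin $b$ holds only $i$ and does not overflow. So no penalty increases, and the profit is at least $\mathrm{OPT}-w_{\max}\ge V_b-w_{\max}$.

For the lower bound, take an instance of the strongly NP-complete problem 3-Partition [8], asking whether numbers of total $qD$ fit into $q$ bins of capacity $D$. For $0\le j<q$, let $I_j$ have $j$ bins of capacity $D$ and a last bin of capacity $(q-j)D$. A complete packing of $I_0$ is trivial.

Given a complete packing of $I_j$ with $j\le q-2$, add a request $i$ of size $D$ in a new bin of capacity $D$. This assignment is optimal, and forcing $i$ into the last bin leaves exactly $I_{j+1}$. On a yes-instance, every $I_j$ has a complete packing, and with unit rewards an algorithm of error below 1 must find one. So $q-1$ calls decide the instance. ∎

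The solution $\sigma^*$ is essential here. For every constant $k$, it is NP-hard to distinguish bin packing instances that fit in $q$ bins from those that need more than $q+k$ [15]; see also [5]. A packing of all but $k$ items into $q$ bins gives a complete packing into $q+k$ bins. Adding one more bin, filled by $i$, shows that an error of $O(w_{\max})$ cannot be achieved from scratch in polynomial time unless P = NP.

## 6 Lower Bounds

Let $\operatorname{ind}(G)$ be the independence number of a graph. We reduce from the following gap problem: given an $N$-vertex graph of maximum degree at most $\Delta$ and a number $k$, distinguish $\operatorname{ind}(G)\ge k$ from $\operatorname{ind}(G)<k-\delta N$. It is NP-hard for suitable constants $\Delta\ge3$ and $\delta>0$ [1, 16].

Gap-ETH [4, 14] asserts that, for 3-CNF formulas with $\nu$ variables and $O(\nu)$ clauses, time $2^{\Omega(\nu)}$ is needed to distinguish satisfiable formulas from those in which a constant fraction of the clauses must fail. The reductions of [16] have linear size. So under Gap-ETH, and for suitable $\Delta$ and $\delta$, the gap problem has no $O(2^{\xi N})$-time algorithm for some constant $\xi>0$.

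**The Base Instance.** The *elements* of $G$ are its edges, together with private elements added so that each vertex is incident to exactly $\Delta$ elements. Number them $1,\dots,L$, where $L\le\Delta N$. Set $\alpha=\infty$.

- Element $j$ is a *batch* of identical requests arriving in period $j$, with total size $D_j$ and total reward 1.
- Each vertex is a bin, with initial capacity 0. In period $j\le L$, its capacity grows by $D_j$ if it is incident to element $j$. In period $L+1$, its capacity becomes $H=\sum_jD_j$.
- In period $L+1$, there arrive $N$ *blockers* of size $H$ and reward $\Delta-\beta$.

We use two settings of the parameters.

- **(A)** Each batch is one request and $\beta=1$. For every vertex $v$ and every $j$, the size $D_j$ exceeds the total size of the earlier elements incident to $v$.
- **(B)** For some $\eta\in(0,1]$, we have $D_{j+1}\ge(1+\eta)D_j$ for all $j<L$, and $\beta=\eta/(1+\eta)$.

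**Lemma 4.** *In both settings, the base instance has optimum $N(\Delta-\beta)+\beta\operatorname{ind}(G)$.*

*Proof.* A bin with a blocker holds nothing else. Let $O$ be the set of vertices without a blocker, and let $E(O)$ be the set of edges inside $O$. We claim that the batches earn at most $\Delta|O|-\beta|E(O)|$.

In setting (A), a request fits only in incident bins, and exactly $\Delta|O|-|E(O)|$ elements are incident to $O$.

In setting (B), match the volume accepted in each bin to capacity released in that bin no later than its arrival. The capacity constraints allow this to be done in order of arrival. If element $j$ is incident to $o_j\le2$ vertices of $O$, then period $j$ releases $o_jD_j$ units in these bins. At most $D_j$ of them are matched to batch $j$ and earn $1/D_j$ each. The others earn at most $1/((1+\eta)D_j)$ each. So this capacity earns at most $o_j$ if $o_j\le1$, and at most $2-\beta$ if $o_j=2$. Summing over $j$ proves the claim.

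The total profit is thus at most $N(\Delta-\beta)+\beta(|O|-|E(O)|)$. Deleting one endpoint of each edge in $E(O)$ shows that $|O|-|E(O)|\le\operatorname{ind}(G)$. The bound is attained by giving the vertices of a maximum independent set their batches and blocking the other bins. ∎

**Supplying an Optimal Solution.** All base sizes will be at least 2. Let $Z>H$ be the total size of the base requests and $W_0\le2\Delta N$ their total reward. Add a final period $L+2$, in which the vertex bins keep their capacity, and add:

- a *store* bin of constant capacity $Z$, and a bin $a$ of constant capacity 1;
- a bin $b$ of capacity 1 before period $L+2$ and capacity $Z$ in that period;
- the current request $i$, of size 1 and reward 1;
- a request $g$ of size $Z$ and reward $W_0$, arriving in period $L+2$.

Let $\sigma^*$ put the base requests in the store, $i$ in $a$, and $g$ in $b$. It accepts everything, so it is optimal.

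If $i$ is forced into $b$, then neither $a$ nor $b$ can take another request. Request $g$ then fits only in the store, which it fills. Rejecting $g$ gives a profit of at most $1+W_0$. By Lemma 4,

$$V_b=1+W_0+N(\Delta-\beta)+\beta\operatorname{ind}(G)\le4\Delta N .$$

A $(1-\varepsilon)$-approximation of $V_b$ therefore solves the gap problem whenever

$$\varepsilon\le\beta\delta/(4\Delta). \tag{2}$$

**Theorem 4.** *Consider the problem of finding an assignment with $\sigma(i)=b$ and profit at least $(1-\varepsilon)V_b$, where $\alpha=\infty$ and an optimal assignment accepting every request is given. There are constants $\varepsilon_0,c>0$ such that, for every fixed rational $\varepsilon\in(0,\varepsilon_0]$:*

1. *The problem is NP-hard, even when all numbers are polynomially bounded integers.*
2. *Under Gap-ETH, it cannot be solved in time $2^{o(K)}\mathrm{poly}(|I|)$, where $K$ is the number of types.*
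3. *Under Gap-ETH, for every fixed $d\ge4$, it cannot be solved in time $O(|I|^{cd/\varepsilon})$ on instances with at most $d$ distinct sizes, and hence width at most $d$.*

*Proof.* Take $\varepsilon_0\le\delta/(8\Delta)$.

For parts 1 and 2, greedily give each element a color $\chi(j)\in\{0,\dots,2\Delta-1\}$ so that elements sharing a vertex have different colors. Number the elements by nondecreasing color and set $D_j=2j(L+1)^{\chi(j)}$. At any vertex, the elements earlier than $j$ have total size at most

$$2(j-1)(L+1)^{\chi(j)}+2L\sum_{x<\chi(j)}(L+1)^x<D_j .$$

So setting (A) applies and (2) holds. All numbers are polynomially bounded integers, and there are at most $L+3=O(N)$ types. Both parts follow.

For part 3, let $\eta=8\Delta\varepsilon/\delta\le1$. Then $\beta=\eta/(1+\eta)\ge\eta/2$ satisfies (2). Put $h=\lceil L/(d-3)\rceil$, $n_1=1$, and $n_{l+1}=\lceil(1+\eta)n_l\rceil$. By induction, $n_l+1/\eta\le(1+\eta)^l/\eta$.

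For $j=qh+l$ with $0\le q<d-3$ and $1\le l\le h$, let batch $j$ consist of $n_l$ requests of size $2(2n_h)^q$ and reward $1/n_l$. Consecutive batch sizes grow by a factor of at least $1+\eta$ while $q$ is fixed, and by a factor of 2 when $q$ increases. So setting (B) applies. Including $H$, $Z$, and 1, there are at most $d$ distinct sizes.

For fixed $d$ and $\varepsilon$, every number has $O(N)$ bits. Since $d-3\ge d/4$, both $|I|$ and the construction time are at most

$$(1+\eta)^h\,\mathrm{poly}(N)\le2^{c_1\varepsilon N/d}\,\mathrm{poly}(N),$$

where $c_1$ depends only on $\Delta$ and $\delta$. Choose $c=\xi/(2c_1)$ and also require $\varepsilon_0\le c$. An algorithm running in time $O(|I|^{cd/\varepsilon})$ would then solve the gap problem in time $2^{\xi N/2}\mathrm{poly}(N)$, contradicting Gap-ETH. ∎

In particular, under Gap-ETH, cancellations rule out a running time of the form $f(\varepsilon)\,\mathrm{poly}(|I|)$ even with four sizes. The efficient scheme of [12] therefore has no analogue for this model.

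## 7 Conclusion

This paper replaced the constant-factor sub-optimality approximation of [17] by an approximation scheme that covers overbooking and, for bounded width, cancellations. With hard capacities, and assuming Gap-ETH, the exponent of its running time is optimal up to a factor $O(\log(1/\varepsilon))$ for $d\ge4$ and small $\varepsilon$. For unbounded width, the problem is APX-hard even when an optimal solution is known. In that case, a slight violation of hard capacities restores the ratio $1-\varepsilon$, and an optimal solution accepting the current request limits the error to one request for every bin in which it fits.

Two questions remain open. One is whether single-period overbooking has a scheme running in time $f(\varepsilon)\,\mathrm{poly}(|I|)$. The other is the best polynomial-time ratio for unbounded width when capacities must be respected exactly.
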